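# Spectral projection formulas and circular cones of higher rank

Claude

*Autonomous unpublished manuscript*

A circular cone is a rescaled second-order cone. Projections do not commute with rescaling, and yet the projection onto a circular cone is still given by a spectral decomposition. We determine all homogeneous cones, under all inner products, that behave in this way. The projection onto such a cone can be computed exactly by finitely many arithmetic operations, comparisons, square roots and symmetric eigenvalue decompositions of any size if and only if the cone is the cone of squares of a Euclidean Jordan algebra whose trace form differs from the given inner product by a bilinear form in the traces of the simple components. One spectral decomposition then suffices. For the real positive semidefinite cone of order at least three, the answer does not change when arbitrary radicals are also allowed.

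**Keywords:** circular cone; homogeneous cone; projection operator; spectral decomposition; Euclidean Jordan algebra; Galois group

**AMS Subject Classifications:** 90C25; 52A20; 17C20; 12F10

## 1. Introduction

For $\theta\in(0,\frac{\pi}{2})$ and $n\ge3$, the *circular cone*
$$\mathcal L_\theta:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\}$$
arises from the second-order cone $\mathcal K^n=\mathcal L_{\pi/4}$ by stretching its axis. Zhou and Chen [1] found the projection formula
$$\Pi_{\mathcal L_\theta}(x)=(x_1-\|x_2\|\cot\theta)_+\,u_x^1+(x_1+\|x_2\|\tan\theta)_+\,u_x^2, \tag{1.1}$$
where $u_x^1,u_x^2$ are explicit orthogonal vectors. Zhou, Chen and Mordukhovich [2] base the variational analysis of $\mathcal L_\theta$ on (1.1). In [2, Remark 4.7] they point out that the rescaling relates $\Pi_{\mathcal L_\theta}$ to $\Pi_{\mathcal K^n}$ only through an operator inverse.

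The existence of (1.1) therefore calls for an explanation. *Which linear images of symmetric cones, and more generally which homogeneous cones, have a projection computable by spectral decompositions?*

We interpret the question generously. A computation may use real constants, arithmetic, comparisons, square roots, and eigenvalue decompositions of symmetric matrices of any size. This covers singular value, QR and Cholesky factorizations. The number of steps must be finite but may depend on the input.

Our first goal is a complete answer. Call $K$ a *Jordan circular cone* if it is the cone of squares of a Euclidean Jordan algebra $V=V_1\oplus\dots\oplus V_m$, with simple components $V_i$ of ranks $r_i$, and the inner product is
$$\langle x,y\rangle=\sum_i\operatorname{tr}(x_i\circ y_i)+\sum_{i,j}\gamma_{ij}\operatorname{tr}x_i\,\operatorname{tr}y_j. \tag{1.2}$$
Here $\Gamma=(\gamma_{ij})$ is symmetric, and positive definiteness means $\operatorname{diag}(1/r_i)+\Gamma\succ0$. Theorem 4.5 shows that *the projection onto a homogeneous cone is computable in the above sense exactly when the cone is Jordan circular.*

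If $V$ is simple of rank $r\ge2$, there is a single parameter $\gamma>-1/r$. All extreme rays then make the same angle $\theta$ with the unit of $V$, where
$$\cos^2\theta=\frac{1+r\gamma}{r(1+\gamma)}.$$
So $V$ contributes one cone for each $\theta\in(0,\frac\pi2)$, and $r=2$ gives the cones $\mathcal L_\theta$.

Our second goal is to see whether radicals of arbitrary order enlarge the list. For linear images of $\mathcal K^n$ they add exactly the cones whose orthogonal cross-section has two distinct semi-axes (Proposition 3.3). For linear images of the real semidefinite cone $\mathbb S^n_+$ with $n\ge3$ they add nothing (Theorem 5.2).

Earlier work on these projections is constructive. The formula for symmetric cones is classical [3]. Higham [4] gave one for $\mathbb S^n_+$ under the norm $\|W^{1/2}XW^{1/2}\|_F$, but none for entrywise weights. The reduction of a projection to a problem on eigenvalues, which underlies the easy half of our theorem, is well known; see Cederberg and Boyd [5]. Armijo, Bello Cruz and Haeser [6] treat general linear images of symmetric cones by a semismooth Newton method.

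On the negative side, Galois groups and algebraic degrees have been used to exclude solutions by radicals or by equations of bounded degree [7–10]. Such arguments cannot settle our question, because symmetric eigenvalue problems have unbounded degree and full symmetric Galois groups. We use instead the position of complex conjugation in the Galois group, and we show that the resulting obstruction passes from the faces of a cone to the cone itself. We know of no earlier impossibility theorem for cone projections in this model.

Section 2 fixes the model and recalls the facts we need. Section 3 treats faces, duals and ellipsoidal cones. Section 4 contains the classification, and Section 5 deals with radicals for $\mathbb S^n_+$.

All cones are closed, convex, pointed and semialgebraic. Each is considered in its own linear span with the induced inner product, and its dual $K^*$ is taken in that span. We write $\sigma$ for complex conjugation.

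## 2. Tools of cone geometry and Galois theory

A *minor* of $K$ is a cone obtained from $K$ by finitely many (possibly zero) passages to an exposed face or to the dual cone. A cone is *ellipsoidal* if it is linearly isomorphic to some $\mathcal K^n$ with $n\ge3$. In suitable orthonormal coordinates it is
$$\Big\{x\ \Big|\ x_0\ge\big(\textstyle\sum_{i\ge1}a_ix_i^2\big)^{1/2}\Big\},\qquad a_i>0. \tag{2.1}$$
It is circular when all $a_i$ are equal. This happens *if and only if the norm agrees with a linear form $\ell$ on the boundary*. Indeed, on $\operatorname{bd}\mathcal L_\theta$ the norm is $x_1/\cos\theta$. Conversely, $\ell^2-\|\cdot\|^2$ must be a multiple of the quadratic form that defines the boundary.

A cone is *homogeneous* if its linear automorphisms act transitively on its interior. We use the following facts.

**(H1)** (Ishi [11]; see [12, Section 2].) A homogeneous cone of rank $r$ is linearly isomorphic to the cone of positive semidefinite block matrices $(X_{ij})_{i,j\le r}$ with $X_{ii}\in\mathbb RI$ and $X_{ij}\in\mathbb V_{ij}$ for $i<j$. The matrix spaces $\mathbb V_{ij}$ satisfy $A^TA\in\mathbb RI$ for $A\in\mathbb V_{ij}$, and
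$$\mathbb V_{ij}\mathbb V_{jl}\subset\mathbb V_{il},\qquad \mathbb V_{ij}^T\mathbb V_{il}\subset\mathbb V_{jl}\qquad(i<j<l).$$
If $T$ is block upper triangular with $T_{ii}=I$ and $T_{ij}\in\mathbb V_{ij}$, then $X\mapsto T^TXT$ is an automorphism of the cone.

**(H2)** (Vinberg [13,14]; see also [15, Section 2.1].) Put $d_{ij}:=\dim\mathbb V_{ij}$. The dual cone has a realization (H1) with dimensions $d^*_{ij}=d_{r+1-j,\,r+1-i}$. If all $d_{ij}$ are equal, the cone is linearly isomorphic to the cone of squares of a Euclidean Jordan algebra.

Now let $V$ be a Euclidean Jordan algebra with unit $e$, trace form $(x|y):=\operatorname{tr}(x\circ y)$, quadratic representation $P$ and cone of squares $K$. Let $M$ be its set of primitive idempotents, which generate the extreme rays of $K$. Besides the spectral theorem we use the following facts for simple $V$ of rank at least two [3].

**(J1)** The faces of $K$ are exposed. They are the cones of squares of the simple algebras $V_\varepsilon:=\{x\mid\varepsilon\circ x=x\}$, where $\varepsilon$ is an idempotent. Faces of rank two are ellipsoidal. Any two elements of $M$ lie in some $V_\varepsilon$ of rank two, and within it in a subalgebra isomorphic to $\mathbb S^2$.

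**(J2)** The compact group $\operatorname{Aut}V$ is transitive on ordered Jordan frames. For $c\in M$ it contains $P(2c-e)$, which is $-1$ on the Peirce space $V(c,\frac12)$ and $+1$ on the other two Peirce spaces.

**(J3)** For $z\in\operatorname{int}K$, the map $P(z)$ is an automorphism of $K$, self-adjoint for the trace form, with $P(z)e=z^2$ and $P(z)^{-1}=P(z^{-1})$. Moreover, $(P(z)x)^{-1}=P(z^{-1})x^{-1}$ and $\det(P(z)x)=(\det z)^2\det x$.

We turn to the model of computation. Let $k\subset\mathbb R$ be a field. A *spectral tower* over $k$ is a chain of $\sigma$-stable fields
$$k=L_0\subset L_1\subset\dots\subset L_m\subset\mathbb C$$
such that each $L_{j+1}/L_j$ is finite Galois and every element of its group commutes with $\sigma$. In a *spectral-radical tower*, steps with abelian Galois group are allowed as well.

Let $k^{\rm s}$ and $k^{\rm sr}$ be the unions of all towers of the respective kind. Both kinds of step are preserved by taking the compositum with a $\sigma$-stable field. Hence $k^{\rm s}$ and $k^{\rm sr}$ are fields, and they increase with $k$.

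Adjoining the roots of a polynomial with only real roots is a spectral step. Indeed, for $g$ in its Galois group, $g\sigma$ and $\sigma g$ agree on the base field and on the roots. Thus $k^{\rm s}\cap\mathbb R$ is closed under square roots of positive numbers and under eigenvalue decompositions of symmetric matrices, with eigenvectors obtained by elimination and orthonormalization. By Kummer theory, $k^{\rm sr}$ is also closed under all complex radicals.

*Definition 2.1* (spectral solvability) A cone $K$ is *spectrally solvable* if there is a countable field $k\subset\mathbb R$ such that, for every $u$, the coordinates of $\Pi_K(u)$ lie in $k(u)^{\rm s}$. It is *spectrally solvable with radicals* if the same holds with $k(u)^{\rm sr}$.

Here $k(u)$ is generated by the coordinates of $u$. Any algorithm as in Section 1 yields spectral solvability, with $k$ generated by its constants. Since $k$ may be enlarged, the choice of basis is irrelevant. We always assume that $k$ contains the finitely many numbers describing the cones, inner products and bases under discussion.

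For a subgroup $S$ of a group containing $\sigma$, let $[S,\sigma]$ be the group generated by the commutators of $\sigma$ with elements of $S$. It is normalized by $S$.

**LEMMA 2.2** (Galois obstruction) *Let $k\subset\mathbb R$, and let $N\subset\mathbb C$ be a finite Galois extension of $k$ with group $G$.*

(a) *Intersecting a tower over $k$ with $N$ gives a tower of the same kind.*

(b) *A subgroup $S\subset G$ with $[S,\sigma]=S$ fixes $N\cap k^{\rm s}$ pointwise. If also $[S,S]=S$, it fixes $N\cap k^{\rm sr}$ pointwise.*

*Proof* The group $G_j:=\operatorname{Gal}(N/N\cap L_j)$ is the image of $\operatorname{Gal}(\bar k/L_j)$ under restriction. Hence $G_{j+1}$ is normal in $G_j$, and $G_j/G_{j+1}$ is a quotient of $\operatorname{Gal}(L_{j+1}/L_j)$, compatibly with conjugation by $\sigma$. This proves (a).

If $S\subset G_j$, a spectral step gives $[S,\sigma]\subset G_{j+1}$ and an abelian step gives $[S,S]\subset G_{j+1}$. Now (b) follows by induction on $j$. □

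Both conditions in (b) hold if $\sigma\ne1$ on $N$ and $S$ is a nonabelian simple normal subgroup of $G$ with trivial centralizer.

## 3. Solvability of minors and of ellipsoidal cones

The projection onto a face is a limit of projections onto the whole cone. So we first show that towers survive limits.

Let $\mathcal P$ be the field of convergent complex Puiseux series in $1/t$, viewed as germs of functions at $t=+\infty$. It is algebraically closed, and $\sigma$ acts on it by conjugating values. For a subfield $L\subset\mathcal P$, let $\operatorname{res}L\subset\mathbb C$ be the field of limits of its bounded elements. We need the following fact of valuation theory [16, Chapter II, §9].

**(R)** If $L'/L$ is a finite Galois extension inside $\mathcal P$, then $\operatorname{res}L'/\operatorname{res}L$ is finite Galois. The *decomposition group*, formed by the elements of $\operatorname{Gal}(L'/L)$ that preserve boundedness, maps onto $\operatorname{Gal}(\operatorname{res}L'/\operatorname{res}L)$.

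**LEMMA 3.1** (passage to the limit) *Let $k\subset\mathbb R$ be countable, and let $g:(0,\infty)\to\mathbb R$ be semialgebraic over $k$ with a finite limit at $+\infty$. If $g(\tau)\in k(\tau)^{\rm s}$ for all $\tau$, then the limit lies in $k^{\rm s}$. The same holds with ${\rm sr}$ in place of ${\rm s}$.*

*Proof* The germ of $g$ belongs to $\mathcal P$ and is algebraic over $k(t)$. Let $N=k(t)[h]\subset\mathcal P$ be the Galois closure of $k(t,g)$. Consider the minimal equation of $h$ and the expressions of $g$ and $\sigma h$ as polynomials in $h$. These three identities hold numerically for all large $t$.

Choose a large real $\tau$ transcendental over $k$. Then $t\mapsto\tau$, $h\mapsto h(\tau)$ defines an embedding $N\to\mathbb C$ that commutes with $\sigma$ and sends $g$ to $g(\tau)$. Apply Lemma 2.2(a) to its image and pull back. We obtain a tower
$$k(t)=L_0\subset\dots\subset L_m\subset N,\qquad g\in L_m.$$
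Conjugation commutes with taking limits. So by (R) the fields $\operatorname{res}L_j$ form a tower of the same kind over $\operatorname{res}k(t)=k$. Its last member contains the limit of $g$. □

**THEOREM 3.2** (heredity) *Both properties in Definition 2.1 pass from a cone to all its minors.*

*Proof* For duals, use Moreau's identity $\Pi_{K^*}(u)=u+\Pi_K(-u)$.

Let $\mathcal F=K\cap y^\perp$ with $y\in K^*$, and enlarge $k$ to contain the coordinates of $y$. The point $x_t:=\Pi_K(u-ty)$ minimizes $\frac12\|x-u\|^2+t\langle y,x\rangle$ over $K$. Therefore
$$\tfrac12\|x_t-u\|^2+t\langle y,x_t\rangle\le\tfrac12\|\Pi_{\mathcal F}(u)-u\|^2.$$
So $x_t$ is bounded for $t>0$, and each cluster point at $+\infty$ is a point of $\mathcal F$ nearest to $u$. Thus
$$\Pi_{\mathcal F}(u)=\lim_{t\to+\infty}\Pi_K(u-ty). \tag{3.1}$$
Apply Lemma 3.1 over the field $k(u)$ to each coordinate of $x_t$. □

**PROPOSITION 3.3** (ellipsoidal cones) *Let $d$ be the number of distinct $a_i$ in (2.1). This cone is spectrally solvable if and only if $d=1$. It is spectrally solvable with radicals if and only if $d\le2$.*

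*Proof* Let $b_1,\dots,b_d$ be the distinct values of the $a_i$. Put
$$b_0:=-1,\qquad w_0:=-u_0^2,\qquad w_j:=b_j\sum_{a_i=b_j}u_i^2\quad(j\ge1).$$
For $u\notin K\cup(-K^*)$, the projection $x$ and its multiplier $\mu>0$ satisfy $u_0=(1-\mu)x_0$ and $u_i=(1+a_i\mu)x_i$. If $u_0=0$, then $\mu=1$ and $x_0$ is a square root. Otherwise
$$\sum_{j=0}^d\frac{w_j}{(1+b_j\mu)^2}=0. \tag{3.2}$$
After clearing denominators, this has degree at most $2d$. Together with (1.1), this proves both "if" statements.

Let $d\ge2$. Equation (3.2) describes the hyperplane sections of the curve $\mu\mapsto[(1+b_j\mu)^{-2}]_{j=0}^d$ in $\mathbb P^d$, which spans $\mathbb P^d$. If $\mu$ and $\mu'$ are not poles and have the same image, the ratios $(1+b_j\mu)/(1+b_j\mu')$ agree up to sign. Two of them are then equal, which forces $\mu=\mu'$. So the curve is irreducible of degree $2d$.

By the uniform position theorem [17, Chapter III, §1], the monodromy group of its hyperplane sections is the full symmetric group $S_{2d}$. This is therefore the Galois group of (3.2) over $k(w)$ when the $w_j$ are algebraically independent over $k$; see [18].

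Choose $u$ with $u_0\ne0$ and with exactly one nonzero $u_i$ for each value $b_j$, these $d+1$ numbers being algebraically independent over $k$. The extension $k(u)/k(w)$ is abelian, so the Galois group over $k(u)$ contains $S:=A_{2d}$. For $w_0=0$, equation (3.2) has $2d-2$ nonreal roots, and they persist for small $u_0$. Take $u_0$ this small, and such that $u\notin K\cup(-K^*)$.

If $d=2$, then $\sigma$ is a transposition, since the multiplier is a real root. Hence $[S,\sigma]=S$. If $d\ge3$, then $S$ is nonabelian simple with trivial centralizer. In both cases $S$ moves the root $\mu=(u_i/x_i-1)/a_i$, where $u_i\neq0$. Lemma 2.2(b) gives both "only if" statements. □

## 4. Classification of spectrally solvable homogeneous cones

By Section 3, a spectrally solvable cone has the following property, which is inherited by its minors:

**(C)** *Every ellipsoidal minor is circular.*

We now determine the homogeneous cones satisfying (C). The first step imposes one condition on both a cone and its dual, as Chua [12] does with Carathéodory numbers.

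**LEMMA 4.1** (reduction to Jordan algebras) *A homogeneous cone satisfying (C) is linearly isomorphic to the cone of squares of a Euclidean Jordan algebra.*

*Proof* Use the realization (H1), and carry the given norm over to it. We claim that
$$d_{ij}\ne0\ \Longrightarrow\ d_{il}=d_{jl}\qquad(i<j<l). \tag{4.1}$$
Take $A\in\mathbb V_{ij}$ with $A^TA=I$. The map $B\mapsto A^TB$ from $\mathbb V_{il}$ to $\mathbb V_{jl}$ has the right inverse $C\mapsto AC$. If (4.1) fails, there is thus $B\in\mathbb V_{il}$ with $A^TB=0$ and $B^TB=I$.

Let $E_i$ be the matrix whose only nonzero block is the identity in position $(i,i)$. Let $T_{s,t}$ be the identity matrix with the blocks $sA$ and $tB$ inserted in positions $(i,j)$ and $(i,l)$. Then
$$X(s,t):=T_{s,t}^TE_iT_{s,t}=E_i+s\widehat A+t\widehat B+s^2E_j+t^2E_l,$$
where $\widehat A,\widehat B$ are the symmetric matrices determined by the blocks $A,B$.

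The curve $X(\cdot,0)$ lies on the boundary of the exposed face supported on the indices $i,j$, and that face is ellipsoidal. Since $T_{s,t}=T_{s,0}T_{0,t}$, every curve $X(\cdot,t)$ also lies on the boundary of an ellipsoidal exposed face. The same holds for every curve $X(s,\cdot)$.

By (C), the function $\|X(s,t)\|$ is a polynomial of degree at most two in each variable separately. By interpolation it is a polynomial. Comparing top-degree terms in its square shows that $\|s^2E_j+t^2E_l\|$ is a quadratic form in $(s,t)$. This form is even in $s$, so $\|E_j+E_l\|=\|E_j\|+\|E_l\|$. That is impossible for linearly independent vectors, and (4.1) follows.

Applying (4.1) to the dual cone and using (H2), we also get $d_{jl}\ne0\Rightarrow d_{il}=d_{ij}$. Hence, whenever two of $d_{ij},d_{il},d_{jl}$ are nonzero, all three are equal. The graph with edges $\{i,j\}$ for $d_{ij}\neq0$ is therefore a disjoint union of cliques, with $d_{ij}$ constant on each. The cone is the product of the corresponding cones, and (H2) applies to each factor. □

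From now on $K$ is the cone of squares of $V$. The given inner product $\langle\cdot,\cdot\rangle$ and its norm need not be related to the trace form $(\cdot|\cdot)$. For real and complex matrices, part (a) below amounts to the Jordan–von Neumann theorem [19]. We give a proof that covers all simple algebras.

**LEMMA 4.2** (linear forms on extreme rays) *Let $V$ be simple of rank at least two.*

(a) *If all faces of rank two are circular, there is $a\in\operatorname{int}K$ with $\|c\|=(a|c)$ for all $c\in M$.*

(b) *If linear forms satisfy $\ell_1^2=\ell_2^2+h^2$ and $\ell_2>0$ on $M$, then $\ell_1$ and $h$ are multiples of $\ell_2$.*

*Proof* (a) Give $M$ its $\operatorname{Aut}V$-invariant probability measure. Let $\psi$ be the function $c\mapsto\|c\|$ minus its $L^2(M)$-projection onto the linear forms. Fix $c_0\in M$, and let $\bar\psi$ be the average of $\psi$ over the stabilizer of $c_0$. Like $\psi$, the function $\bar\psi$ is orthogonal to all linear forms, and it is linear on $M\cap V_\varepsilon$ whenever $\varepsilon$ has rank two.

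Put $\alpha:=\bar\psi(c_0)=\psi(c_0)$. By (J2), $\bar\psi$ takes a single value $\beta$ on all $c_1\in M$ with $c_0\circ c_1=0$. Any $c\in M$ lies in $V_{c_0+c_1}$ for some such $c_1$. The linear form representing $\bar\psi$ on this subalgebra is invariant under $P(2c_0-e)$. Consequently
$$\bar\psi(c)=\alpha(c|c_0)+\beta(c|c_1)=\big(c\,\big|\,\alpha c_0+\beta(e-c_0)\big).$$
So $\bar\psi$ is linear on all of $M$, and hence it vanishes. Thus $\psi(c_0)=0$ for every $c_0$, which means that $\|c\|=(a|c)$ for some $a$. The eigenvalues of $a$ are among these values, so they are positive.

(b) Restrict the forms to the matrices $vv^T$ of a subalgebra $\mathbb S^2$ as in (J1). There $\ell_2$ is a positive definite binary quadratic form, so it is irreducible in $\mathbb R[v]$. From $(\ell_1-h)(\ell_1+h)=\ell_2^2$ we see that both factors are multiples of $\ell_2$. Hence $\ell_1/\ell_2$ and $h/\ell_2$ take equal values at any two points of $M$. Since $M$ spans $V$, the claim follows. □

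**PROPOSITION 4.3** (simple algebras) *Let $V$ be simple of rank $r\ge2$. Suppose that the faces of rank two of $K$, and those of the duals of its faces of rank three, are circular. Then for some $z\in\operatorname{int}K$ and $\gamma\in\mathbb R$,*
$$\|P(z)x\|^2=(x|x)+\gamma(\operatorname{tr}x)^2\quad\text{for all }x\in V.$$

*Proof* Take $a$ from Lemma 4.2(a) and replace the norm by $\|P(a^{-1/2})\,\cdot\,\|$. We may thus assume that $\|c\|=1$ on $M$. Define
$$Q(x,y):=\operatorname{tr}x\operatorname{tr}y-\langle x,y\rangle.$$
Then $Q(c,c)=0$ and $Q(c,c')>0$ for distinct $c,c'\in M$.

It suffices to show that, within each Jordan frame, the numbers $Q(c_i,c_j)$ with $i\ne j$ coincide. Their common value is then $\kappa:=Q(e,e)/(r(r-1))>0$, and the spectral theorem gives
$$\|x\|^2=\kappa(x|x)+(1-\kappa)(\operatorname{tr}x)^2.$$
A scalar rescaling then finishes the proof. For $r=2$ there is nothing to show. For larger $r$, passing to $V_{c_i+c_j+c_l}$ reduces the claim to $r=3$.

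So let $r=3$. For $x=\sum\lambda_ic_i$ put
$$x^\#:=\lambda_2\lambda_3c_1+\lambda_1\lambda_3c_2+\lambda_1\lambda_2c_3,$$
so that $x^\#=(\det x)x^{-1}$ for invertible $x$. In any frame,
$$Q(c_2,c_3)=\tfrac12Q(e,e)-Q(e,c_1)=(b|c_1)$$
for an element $b$ independent of the frame. These values are positive, so $b\in\operatorname{int}K$. Also $Q(x,x)=2(b|x^\#)$. We must prove that $b\in\mathbb Re$.

Put $\zeta:=(\det b)^{-1/4}b^{1/2}$, so that $\zeta^\#=b^{-1/2}$. By (J3), $(P(\zeta)x)^\#=P(\zeta^\#)x^\#$. Hence
$$Q(P(\zeta)x,P(\zeta)x)=2\operatorname{tr}x^\#=(\operatorname{tr}x)^2-(x|x).$$
Writing $p\otimes p$ for the map $x\mapsto(p|x)p$, we obtain
$$\|P(\zeta)x\|^2=(x|Hx),\qquad H:=B+p\otimes p,\quad B:=I-e\otimes e,\quad p:=\zeta^2.$$
It follows that $K^*$ is isometric to $K$ equipped with the squared norm $(y|H^{-1}y)$.

Now $B^{-1}=I-\frac12e\otimes e$ and $\det B=-2$. Put $p':=B^{-1}p$ and $\delta:=1+(p|p')$. Then $\delta=\det H/\det B<0$, and the Sherman–Morrison formula gives
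$$(c|H^{-1}c)=\tfrac12(\operatorname{tr}c)^2+|\delta|^{-1}(p'|c)^2\qquad(c\in M).$$
By Lemma 4.2(a) applied to $K^*$, the left side is the square of a linear form on $M$. Lemma 4.2(b) yields $p'\in\mathbb Re$. Hence $p\in\mathbb Re$, and so $b\in\mathbb Re$. □

The next result extends (1.1) to all Jordan circular cones.

**PROPOSITION 4.4** (projection formula) *Assume (1.2), and let $u_i=\sum_l\lambda_{il}c_{il}$ be spectral decompositions of the components of $u$. Then*
$$\Pi_K(u)=\sum_{i,l}(\lambda_{il}-\tau_i)_+\,c_{il}, \tag{4.2}$$
*where $\tau\in\mathbb R^m$ is the unique solution of*
$$\tau_i+\sum_j\gamma_{ij}\sum_l\min\{\lambda_{jl},\tau_j\}=0,\qquad i=1,\dots,m. \tag{4.3}$$
*This solution is obtained from the eigenvalues by finitely many arithmetic operations and comparisons.*

*Proof* Let $e_i$ be the unit of $V_i$. For $x\in V$ put $\tau_i:=\sum_j\gamma_{ij}\operatorname{tr}(x_j-u_j)$ and $y:=x-u+\sum_i\tau_ie_i$. Then $\langle x-u,\cdot\rangle=(y|\cdot)$. So $x=\Pi_K(u)$ if and only if $x,y\in K$ and $(x|y)=0$.

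This says that $x$ is the Jordan positive part of $u-\sum_i\tau_ie_i$, which is (4.2). Substituting into the definition of $\tau$ gives (4.3). The argument is reversible, so (4.3) has exactly one solution.

Fix the number $\nu_j\le r_j$ of eigenvalues of $u_j$ that exceed $\tau_j$. Then (4.3) becomes a linear system with matrix $I+\Gamma D$, where $D:=\operatorname{diag}(\nu_j)$. It is nonsingular, because $\operatorname{diag}(1/r_j)+\Gamma\succ0$ implies $I+D^{1/2}\Gamma D^{1/2}\succ0$. It remains to test the finitely many choices of $\nu$. □

**THEOREM 4.5** (classification) *For a homogeneous cone $K$ in a Euclidean space, the following are equivalent:*

(a) *$\Pi_K$ is computed by an algorithm that uses finitely many real constants and, on each input, finitely many arithmetic operations, comparisons, square roots and symmetric eigenvalue decompositions.*

(b) *$K$ is spectrally solvable.*

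(c) *Every ellipsoidal minor of $K$ is circular.*

(d) *$K$ is a Jordan circular cone.*

*Proof* We saw (a)$\Rightarrow$(b) in Section 2. Theorem 3.2 and Proposition 3.3 give (b)$\Rightarrow$(c).

Proposition 4.4 gives (d)$\Rightarrow$(a). Indeed, the distinct eigenvalues and spectral idempotents of $u_i$ are obtained by diagonalizing the self-adjoint map $x\mapsto u_i\circ x$ on the subalgebra generated by $e_i$ and $u_i$. The multiplicities are the traces of these idempotents.

Assume (c). By Lemma 4.1, $K=K_1\times\dots\times K_m$, where $K_i$ is the cone of squares of a simple algebra $V_i$. Each $K_i$ is an exposed face. Using Proposition 4.3, transport the Jordan product of $V_i$ by an automorphism of $K_i$ so that
$$\|x\|^2=(x|x)+\gamma_{ii}(\operatorname{tr}x)^2\quad\text{on }V_i.$$
In rank one this holds trivially.

It remains to show that the traceless part of $V_i$ is orthogonal to $V_j$ for $j\ne i$. We may assume that $r_i\ge2$. Let $w$ be a unit vector on an extreme ray of $K_j$, and consider the exposed face $\mathcal F:=K_i+\mathbb R_+w$. The minor $(\mathcal F^*\cap w^\perp)^*$ is the orthogonal projection of $K_i$ along $w$. It is isometric to $K_i$ with the squared norm $\|x\|^2-\langle x,w\rangle^2$.

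By Lemma 4.2(a), there is a linear form $\ell_2$, positive on the primitive idempotents $c$ of $V_i$, such that
$$(1+\gamma_{ii})(\operatorname{tr}c)^2=\ell_2(c)^2+\langle c,w\rangle^2.$$
By Lemma 4.2(b), $\langle\cdot,w\rangle$ is a multiple of the trace on $V_i$. Such vectors $w$ span $V_j$, and (1.2) follows. □

Heredity also gives information about cones that are not homogeneous, as in part (a) below.

**COROLLARY 4.6** (sparsity patterns and weights)

(a) *If a graph is not a disjoint union of cliques, then neither the cone of positive semidefinite matrices with that sparsity pattern nor its dual is spectrally solvable under any inner product.*

(b) *Let $h_{ij}=h_{ji}>0$. Under the norm $\|X\|^2=\sum h_{ij}^2X_{ij}^2$, the cone $\mathbb S^n_+$ is spectrally solvable if and only if $(h_{ij})$ has rank one.*

*Proof* (a) The graph has an induced path on three vertices. The matrices supported on these vertices form an exposed face of type (H1) with $d_{12}=0$ and $d_{13}=d_{23}=1$. Its dual violates (4.1), so (C) fails.

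(b) Circularity of a principal $2\times2$ face requires $h_{ii}^2s^4+2h_{ij}^2s^2t^2+h_{jj}^2t^4$ to be a square. This means $h_{ij}^2=h_{ii}h_{jj}$. Conversely, in that case $\|X\|^2=\operatorname{tr}(WXWX)$ with $W=\operatorname{diag}(h_{ii})$. □

## 5. Radicals and the semidefinite cone

The ellipsoidal minors of $\mathbb S^n_+$ have dimension three, so by Proposition 3.3 radicals remove the obstruction used above. We show that a new one appears in rank three.

**LEMMA 5.1** (obstruction in rank three) *If $\mathbb S^3_+$, under some inner product, is spectrally solvable with radicals, then all its faces of rank two are circular.*

*Proof* Suppose not. After a congruence, the face $\mathcal F:=\{X\succeq0\mid X_{33}=0\}$ is not circular. The positive quartic $f(v):=\|vv^T\|^2$ is then not the square of a real quadratic form. Being positive, it is not the square of a complex one either. It has no linear factor, since every line in $\mathbb P^2(\mathbb C)$ has a real point. So $f$ is squarefree.

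Identify $u\in\mathbb S^3$ with the quadratic form $q(v):=\langle u,vv^T\rangle$. Call $[v]\in\mathbb P^2(\mathbb C)$ *critical* for $q$ if
$$f(v)\ne0\quad\text{and}\quad\nabla q(v)=s\nabla f(v)\ \text{ for some }s\ne0.$$
If the projection of $u$ is $vv^T\ne0$, then $v$ minimizes $f-2q$, and so $[v]$ is critical.

*Step 1: a generic $q$ has an odd number $\nu\le25$ of critical points.* The pairs $([v],q)$ with $[v]$ critical form an open subset of a vector bundle of rank four over $\{f\ne0\}$. This is a smooth irreducible variety of dimension six. For generic $q$, the critical points are therefore finite in number, lie in the chart $v_3=1$, and are nondegenerate stationary points of $q/\sqrt f$.

They are isolated solutions of the equations $2f\partial_iq=q\partial_if$, $i=1,2$, which have degree at most five. So $\nu\le25$ by Bézout's theorem. For real generic $q$, the real critical points are exactly the stationary points of the Morse function $q/\sqrt f$ on $\mathbb P^2(\mathbb R)$. Their number is odd, because this surface has Euler characteristic one. The others occur in conjugate pairs.

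*Step 2: the generic Galois group is doubly transitive.* Let $v\ne w$ satisfy $v_3=w_3=1$. The conditions $\nabla q(v)=s\nabla f(v)$ and $\nabla q(w)=s'\nabla f(w)$ can be met if and only if
$$s\,w^T\nabla f(v)=s'\,v^T\nabla f(w). \tag{5.1}$$
In that case $q$ ranges over an affine line.

The partial derivatives of $f$ have no common factor, so $w^T\nabla f(v)$ and $v^T\nabla f(w)$ are irreducible. As bihomogeneous forms they have different bidegrees, so they are coprime. Hence (5.1) defines an irreducible hypersurface in the variables $(v,w,s,s')$. The variety of forms $q$ with an ordered pair of distinct critical points is thus irreducible, which gives double transitivity [18].

*Step 3: degeneration to the face.* Choose $u$ with entries algebraically independent over $k$, such that its orthogonal projection $u'$ onto $\operatorname{span}\mathcal F$ is as in the proof of Proposition 3.3 with $d=2$. Let $q_0$ be the form of $u$, and let $h$ denote a local branch of $f^{-1/2}$.

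The four roots of (3.2) give four stationary points $x=vv^T$, with $v_3=0$, of the squared distance from $u'$ on the complex quadric. By genericity, $v_1f(v)\ne0$. Since $x=(q_0(v)/f(v))vv^T$, the root $\mu$ and the number $z:=v_2/v_1$ determine each other rationally. The four numbers $z$ are zeros of $\partial_2(q_0h)(1,z,0)$, and they are simple by genericity as in Step 1. Two of them are nonreal, and their Galois group over $k(u)$ contains $A_4$.

Now put $q:=q_0-tv_3^2$. In the coordinates $v=(1,z,\omega/t)$, the critical equations read
$$\partial_2(q_0h)-t^{-1}\omega^2\partial_2h=0,\qquad \partial_3(q_0h)-2\omega h-t^{-1}\omega^2\partial_3h=0.$$
At $1/t=0$, each of our four numbers $z$ gives a solution in which $\omega$ is a rational function of $z$. The Jacobian there is triangular and nonsingular. By the implicit function theorem, each of these solutions is the limit of exactly one solution $(z,\omega)$ in $\mathcal P$. Let $\Delta$ be the resulting set of four critical points.

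Let $N\subset\mathcal P$ be generated over $k(u,t)$ by all critical points of $q$, and let $G$ be its Galois group. The coefficients of $q$, together with $t$, are algebraically independent generators of $k(u,t)$. So $G$ is the generic group of Steps 1 and 2. By (R), the decomposition group preserves $\Delta$ and induces at least $A_4$ on it. Also $\sigma\ne1$ on $N$.

*Step 4: the group is not affine.* By Burnside's theorem [20, Theorem 4.1B], a finite doubly transitive group has a unique minimal normal subgroup $S$. Either $S$ is nonabelian simple, or $\nu=p^m$ and $G$ acts by affine maps of $\mathbb F_p^m$.

In the affine case, Step 1 shows that $p$ is odd and $m\le2$. Then $A_4$ acts faithfully on the affine span of $\Delta$ and fixes the barycentre of $\Delta$. So it embeds in $GL_2(\mathbb F_p)$. This is impossible: a Klein four-subgroup of $GL_2(\mathbb F_p)$ is diagonalizable and thus contains $-I$, whereas $A_4$ has trivial centre. Hence $S$ is nonabelian simple. It is transitive and has trivial centralizer.

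*Step 5: contradiction.* Define $y$ by $\langle y,X\rangle=X_{33}$, and let $X_t$ be the projection of $u-ty$. By (3.1), $X_t\to\Pi_{\mathcal F}(u')\ne0$. Define the symmetric matrix $Y_t$ by $\operatorname{tr}(Y_tZ)=\langle X_t-u+ty,Z\rangle$. Optimality gives $Y_t\succeq0$ and $X_tY_t=0$.

The $(3,3)$ entry of $Y_t$ tends to infinity, and its other entries converge. Its leading $2\times2$ block has a nonzero limit, because $u'\notin\mathcal F$. So for large $t$ we have $\operatorname{rank}Y_t\ge2$ and $X_t=vv^T\ne0$.

As in Lemma 3.1, embed $N$ in $\mathbb C$ by evaluating at a large $\tau$ transcendental over $k(u)$. The affine coordinates of the critical point $[v]$ are ratios of entries of $X_\tau$. By assumption they lie in $k(u,\tau)^{\rm sr}$. By Lemma 2.2(b), the group $S$ fixes $[v]$, which contradicts its transitivity. □

**THEOREM 5.2** (semidefinite cone with radicals) *Let $n\ge3$, and give $\mathbb S^n$ any inner product. Then $\mathbb S^n_+$ is spectrally solvable with radicals if and only if*
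$$\|X\|^2=\operatorname{tr}(WXWX)+\gamma\,(\operatorname{tr}WX)^2$$
*for some $W\succ0$ and $\gamma>-1/n$.*

*Proof* Such a norm makes the cone Jordan circular, so sufficiency follows from Theorem 4.5.

Conversely, the faces of rank three and their duals are linear images of $\mathbb S^3_+$. By Theorem 3.2 they are spectrally solvable with radicals. Every face of rank two lies in one of rank three, so Lemma 5.1 verifies the hypotheses of Proposition 4.3. Since $P(z)X=zXz$, its conclusion is the stated formula with $W=z^{-2}$. □

*Remark 5.3* (scope) These results concern exact computation and place no limit on iterative approximation. Nonsymmetric eigenvalue problems must be excluded from the model, since companion matrices would solve every polynomial equation. With radicals allowed, we have classified only the linear images of $\mathcal K^n$ and $\mathbb S^n_+$. We do not know whether radicals add anything for the other irreducible homogeneous cones.

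## References

[1] Zhou J-C, Chen J-S. Properties of circular cone and spectral factorization associated with circular cone. J. Nonlinear Convex Anal. 2013;14:807–816.

[2] Zhou J, Chen J-S, Mordukhovich BS. Variational analysis of circular cone programs. Optimization. 2015;64:113–147.

[3] Faraut J, Korányi A. Analysis on symmetric cones. Oxford: Clarendon Press; 1994.

[4] Higham NJ. Computing the nearest correlation matrix—a problem from finance. IMA J. Numer. Anal. 2002;22:329–343.

[5] Cederberg D, Boyd S. Projections onto spectral matrix cones. 2025. arXiv:2511.01089.

[6] Armijo NF, Bello Cruz Y, Haeser G. A semi-smooth Newton method for the nonlinear conic problem with generalized simplicial cones. 2026. arXiv:2604.18858.

[7] Bajaj C. The algebraic degree of geometric optimization problems. Discrete Comput. Geom. 1988;3:177–191.

[8] Nie J, Ranestad K, Sturmfels B. The algebraic degree of semidefinite programming. Math. Program. 2010;122:379–405.

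[9] Draisma J, Horobeţ E, Ottaviani G, Sturmfels B, Thomas RR. The Euclidean distance degree of an algebraic variety. Found. Comput. Math. 2016;16:99–149.

[10] Bannister MJ, Devanny WE, Eppstein D, Goodrich MT. The Galois complexity of graph drawing: why numerical solutions are ubiquitous for force-directed, spectral, and circle packing drawings. 2014. arXiv:1408.1422.

[11] Ishi H. Matrix realization of a homogeneous cone. In: Geometric science of information. Vol. 9389, Lecture Notes in Computer Science. Cham: Springer; 2015. p. 248–256.

[12] Chua CB. Carathéodory number of homogeneous convex cones. 2025. arXiv:2511.17051.

[13] Vinberg EB. The theory of convex homogeneous cones. Trans. Moscow Math. Soc. 1963;12:340–403.

[14] Vinberg EB. The structure of the group of automorphisms of a homogeneous convex cone. Trans. Moscow Math. Soc. 1965;13:63–93.

[15] Gouveia J, Ito M, Lourenço BF. Faces of homogeneous cones and applications to homogeneous chordality. 2025. arXiv:2501.09581.

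[16] Neukirch J. Algebraic number theory. Berlin: Springer; 1999.

[17] Arbarello E, Cornalba M, Griffiths PA, Harris J. Geometry of algebraic curves. Vol. I. New York (NY): Springer; 1985.

[18] Harris J. Galois groups of enumerative problems. Duke Math. J. 1979;46:685–724.

[19] Jordan P, von Neumann J. On inner products in linear, metric spaces. Ann. of Math. 1935;36:719–723.

[20] Dixon JD, Mortimer B. Permutation groups. New York (NY): Springer; 1996.
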